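\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\def\E{\mathrm{E}}
\def\cP{\mathcal{P}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\bX{\mathbf{X}}
\def\one{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Small Thresholds in Nonparametric Regression\\[2mm]
when the Threshold Variable Has a Smooth Density}

\vspace{8mm}
{\large\bf ABSTRACT}
\end{center}

Chiou, Chen and Chen derive the limit law of threshold estimators in a nonparametric regression whose jumps have order $n^{-\alpha}$, provided that the jumps dominate the error in estimating the regression functions. We determine how far $\alpha$ can be raised. We assume independent observations, sub-exponential errors, separated thresholds, and jumps of a common order with smooth shapes. The regression functions have smoothness $r$ in $p$ covariates. The conditional density of the threshold variable is bounded below and has mixed smoothness $\nu$ in its own argument and $\eta\ge0$ in the covariates. Let $\lambda=(r+\eta)/p$. If $\lambda<\min(\nu,1/2)$, the smallest detectable jump has exact order $(\log n)^{\nu/(2\nu+1)}n^{-\alpha^*}$, where $\alpha^*=(\nu+\lambda)/(2\nu+1)$. If $\lambda\ge1/2$, its order is $n^{-\alpha^*}$ with $\alpha^*=1/2$. For jumps of smaller order, no threshold estimator is uniformly consistent. For every $\alpha<\alpha^*$, a procedure that uses the smoothness constants finds the number of thresholds and, under a regularity condition on the error variance, attains the Chiou--Chen--Chen limit law with the same scale.

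\section{Introduction}

Inference on a threshold is commonly based on letting the jump shrink with the sample size. In linear regression, Hansen (2000) takes jumps of order $n^{-\alpha}$ and obtains the rate $n^{1-2\alpha}$ and a Brownian limit for every $0<\alpha<1/2$. Chiou, Chen and Chen (2018), hereafter CCC, carry this theory to nonparametric regression with an unknown number of thresholds. Unlike Henderson, Parmeter and Su (2014), they leave the threshold variable $Q$ out of the covariates $X$. Their limit theorem requires the jump to dominate the uniform error of a $p$-dimensional kernel regression. With kernels of order $r>3p/4$, their Assumptions 3-2 and 4-5 imply
\begin{equation}\label{ccc}
\alpha<\frac{4r-p}{8r+2p}.
\end{equation}
We ask how much of this restriction belongs to the problem and how much to the method.

Two literatures supply benchmarks. The first looks for jumps in a curve of one variable; see M\"uller (1992), M\"uller and Song (1997), Spokoiny (1998) and, for the regression discontinuity (RD) design, Porter (2003). If the density $f(q|x)$ of $Q$ given $X$ has smoothness $\nu$ in $q$, then so does $\E(Y|Q=q)$ between thresholds. Ignoring $X$ therefore leads to the exponent $\nu/(2\nu+1)$, provided that the jump does not average to zero. The covariate adjustment of Calonico et al.\ (2019) improves precision at the usual RD rate. The second literature treats a constant jump at a known threshold as the coefficient of a partially linear model. Let the regression function and $f$ have smoothness $r$ and $\eta$ in $x$, and let $\lambda=(r+\eta)/p<1/2$. The benchmark exponent is then $2\lambda/(2\lambda+1)$ (Robins et al., 2009).

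The exclusion of $Q$ has also been used in RD designs with a known cutoff. Angrist and Rokkanen (2015) use it to extrapolate away from the cutoff. Eckles et al.\ (2020) are closest in spirit to this study: they combine exclusion given a latent variable with a known conditional density of the running variable. Here the density, the thresholds and their number are all unknown.

Suppose that $\lambda\ge1/2$ or $\nu>\lambda$. This covers all $r$, $\eta$ and $p$ as soon as $\nu\ge1/2$. Under the assumptions of Section 2, we show that the critical exponent is
\begin{equation}\label{astar}
\alpha^*=\min\Big\{\frac12,\ \frac{\nu+\lambda}{2\nu+1}\Big\}.
\end{equation}
When $\lambda<1/2$, it strictly exceeds both benchmarks. For $\alpha^*\le\alpha<1/2$, no test has nontrivial minimax power and no threshold estimator is uniformly consistent. For $\alpha<\alpha^*$, a new estimator has the limit law that least squares would have if the regression functions were known. We also find the exact order of the detection boundary, including its logarithmic factor. To our knowledge, neither the boundary nor the attainability of the limit law up to it has been established before.

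Section 2 states the model. Section 3 gives the lower bound, and Section 4 gives the estimator and its properties. Section 5 concludes, and the Appendix contains the proofs.

\section{Model and Assumptions}

We observe i.i.d.\ copies $(Y_i,X_i,Q_i)$, $i\le n$, of a vector with $X\in[0,1]^p$, $Q\in[0,1]$ and
\[
Y=m(X)+\sum_{j=1}^s\delta_j(X)\one\{Q\ge\gamma_j\}+e .
\]
This is the model of CCC, written in terms of the differences $\delta_j$ between adjacent regimes. The distribution of $X$ is unknown and unrestricted.

For $a>0$, let $\|\cdot\|_a$ be the H\"older norm on $[0,1]^p$. It controls the derivatives up to order $\lceil a\rceil-1$ and the H\"older constant, of exponent $a-\lceil a\rceil+1$, of the highest ones. Let $\|\cdot\|_0$ be the supremum norm. Fix $r>0$, $\nu>0$, $\eta\ge0$ and $L\ge4$, and put $d=\lceil\nu\rceil-1$.

\subsection{Assumptions}

\noindent{\bf Assumption 1.} $\E(e|X,Q)=0$ and $\E\{\exp(|e|/L)|X,Q\}\le2$.

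\medskip\noindent{\bf Assumption 2.} The conditional density of $Q$ satisfies, for all $q,q',x$:
\begin{enumerate}
\item[2-1.] $f(q|x)\ge1/L$, and $\|\partial_q^kf(q|\cdot)\|_\eta\le L$ for $0\le k\le d$.
\item[2-2.] $\|\partial_q^df(q|\cdot)-\partial_q^df(q'|\cdot)\|_\eta\le L|q-q'|^{\nu-d}$.
\end{enumerate}

\noindent{\bf Assumption 3.} For a number $\theta\in(0,1]$:
\begin{enumerate}
\item[3-1.] $\|m\|_r\le L$.
\item[3-2.] $\gamma_j-\gamma_{j-1}\ge1/L$ for $1\le j\le s+1$, where $\gamma_0=0$ and $\gamma_{s+1}=1$.
\item[3-3.] $\delta_j=\theta c_j^*$, where $\|c_j^*\|_r\le L$ and $\E c_j^*(X)^2\ge1$.
\end{enumerate}

When $\eta=0$, Assumption 2 asks for no smoothness in $x$. Assumption 3-3 with $\theta=n^{-\alpha}$ is a uniform version of the small effect in Assumption 4-4 of CCC. The shapes $c_j^*$ are unknown and may average to zero.

Let $\cP_s(\theta)$, $s\ge1$, be the set of laws that satisfy Assumptions 1--3, and let $\cP_0$ be the corresponding set with no threshold. The next assumption concerns a sequence of laws and is used only for the limit distribution.

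\medskip\noindent{\bf Assumption 4.} The variance $\sigma_n^2(x,q)=\E(e^2|X=x,Q=q)$ is at least $1/L$, and $\sup_x\sup_{|q-q'|\le t_n}|\sigma_n^2(x,q)-\sigma_n^2(x,q')|\to0$ whenever $t_n\to0$.

\subsection{The Rate}

With $\lambda=(r+\eta)/p$ and $\alpha^*$ as in (\ref{astar}), define
\[
\bar b_n=\Big(\frac{\log n}{n^{1-2\lambda}}\Big)^{1/(2\nu+1)},\qquad
\rho_n=\begin{cases}(\log n)^{\nu/(2\nu+1)}\,n^{-\alpha^*},&\lambda<1/2,\\ n^{-1/2},&\lambda\ge1/2.\end{cases}
\]
For $\lambda<1/2$, these quantities balance a bias against a stochastic error:
\begin{equation}\label{bal}
\rho_n=n^{-\lambda}\bar b_n^{\,\nu}=\{\log n/(n\bar b_n)\}^{1/2}.
\end{equation}

\section{A Lower Bound for Detecting a Threshold}

\begin{thm}\label{lower}
Suppose that $\lambda\ge1/2$ or $\nu>\lambda$. For every $\epsilon>0$ there is a $c>0$ such that the following hold for all large $n$ and all $0<\theta\le c\rho_n$.

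\noindent a) Every test $\phi$ satisfies
\[
\sup_{\cP_0}\E\phi+\sup_{\cP_1(\theta)}\E(1-\phi)\ge1-\epsilon .
\]
b) Every estimator $\hat\gamma$ satisfies
\[
\sup_{\cP_1(\theta)}P(|\hat\gamma-\gamma_1|\ge1/8)\ge1/2-\epsilon .
\]
Both statements remain true if $X$ is known to be uniform, $|Y|\le1$, and the jump, when present, is known to equal the constant $\theta$.
\end{thm}

The idea for $\lambda<1/2$ is as follows. Robins et al.\ (2009) hide a parameter by adding correlated random bumps to two nuisance functions. We need to hide a whole step function of $Q$, and different parts of the step call for different bumps. Its broad part affects most of the sample, so it must be hidden in bumps that are very narrow in $x$. Such bumps are too low to hide its sharp edge without violating Assumption 2. We therefore expand the step over dyadic scales and pair \emph{coarse} scales in $q$ with \emph{fine} scales in $x$. After averaging over the bumps, the step is cancelled except essentially on an interval of length $\bar b_n$. Not knowing where that interval lies costs the logarithm.

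We compare the resulting mixtures by the second moment method (Ingster and Suslina, 2003), after conditioning on the covariates and splitting them into small clusters. Shen et al.\ (2020) use such clusters in variance estimation; see also Aronow and Lopatto (2026).

\section{Statistical Properties of the Threshold Estimators}

\subsection{The Procedure}

We fit one heavily undersmoothed regression of $Y$ on $X$, pooling all regimes, and search its residuals for jumps in $Q$. The bias of such residual statistics is a product of approximation errors, as in Donald and Newey (1994). Contrasts of nearby observations are used in a similar way by Yatchew (1997) and Hou and Li (2026). The scan by one-sided fits and the local second stage follow M\"uller (1992) and M\"uller and Song (1997).

The tuning parameters are integers $n_1\le n/2$ and $G\ge1$, a power $K$ of $2^p$, and a bandwidth $b\le1/(8L)$. Let $h$ be the smallest power of $1/2$ with $h^{-p}\le n_1/G$. We require $K\le h^{-p}$ and $\log(1/b)\le n_1b$. Divide $[0,1]^p$ into $K$ equal cubes $B$, called blocks, and further into cubes of side $h$, called cells. The first $n_1$ observations form the pilot sample and the others form the main sample.

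Consider either sample, and call its size $n'$. Divide the observations in each cell, in order of their indices, into groups of size $G$ and at most one smaller group. In each group, regress $Y$ on the polynomials in $X$ of total degree less than $\max(r,\eta)$, and let $\hat e_i$ be the residuals. For a function $g$ that is constant on blocks, define the signed measure
\[
Z_g(A)=\frac1{n'}\sum_ig(X_i)\,\hat e_i\,\one\{Q_i\in A\}.
\]
For $t\in[2b,1-2b]$, let $\pi_g^-$ be the polynomial of degree at most $d$ that has the same moments of orders $0,\dots,d$ as $Z_g$ on $[t-2b,t-b]$. Define $\pi_g^+$ in the same way on $[t+b,t+2b]$. Put
\[
T_g(t,b)=\pi_g^+(t)-\pi_g^-(t),\qquad
\tau=C_0\Big\{h^{r+\eta}b^\nu+G^2\sqrt{\frac{\log(1/b)}{n_1b}}\Big\}.
\]
The constants $C_0$, $k_0$ and $K_0$ in this section depend only on $(p,r,\eta,\nu,L)$ and are chosen in the Appendix.

\begin{enumerate}
\item On the pilot sample, compute $F(t)=\sum_B|T_{\one_B}(t,b/2)|$ for $t\in(b/2)\mathbb Z\cap[2b,1-2b]$, and let $F^*$ be the maximum. If $F^*\le K\tau$, set $\hat s=0$ and stop. Otherwise mark the points with $F(t)\ge k_0F^*$, and link marked points at distance at most $2b$. Let $\hat s$ be the number of resulting clusters, and let $t_1<\dots<t_{\hat s}$ be their leftmost points.
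\item For each $j$, again on the pilot sample, let $\hat g_j$ take on block $B$ the value
\[
\frac{T_{\one_B}(t_j,b)}{\hat f_B(t_j)+K^{-2}},\qquad\text{where}\quad
\hat f_B(t)=\frac{\#\{i\le n_1:X_i\in B,\ |Q_i-t|\le b\}}{2n_1b}.
\]
\item On the main sample, with $g=\hat g_j$ and $t=t_j$, let
\[
\Psi(q)=Z_g([t-2b,q))-\frac12\int_{t-2b}^q(\pi_g^++\pi_g^-).
\]
Let $\hat\gamma_j$ be the smallest minimizer of $\min\{\Psi(q),\Psi(q+)\}$ on $[t-2b,t+2b]$.
\end{enumerate}
The procedure does not use $s$, $\theta$, or the distribution of $X$.

\subsection{Asymptotic Properties}

\begin{thm}\label{upper}
For every $\epsilon>0$ there are constants $G$, $b_*$ and $C$ such that the procedure with $n_1=\lfloor n/2\rfloor$, $K=K_0$ and $b=\min(\bar b_n,b_*)$ has the following properties for all large $n$.

\noindent a) $P(\hat s=0)\ge1-\epsilon$ for every law in $\cP_0$.

\noindent b) For all $s\ge1$, all $C\rho_n\le\theta\le1$ and every law in $\cP_s(\theta)$,
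\[
P\Big(\hat s=s\ \text{ and }\ \max_j|\hat\gamma_j-\gamma_j|\le\frac{C}{n\theta^2}\Big)\ge1-\epsilon .
\]
\end{thm}

Under the condition of Theorem \ref{lower}, $\rho_n$ is therefore the exact order of the detection boundary. The location rate is also optimal. With uniform $Q$, standard normal errors and a constant jump, moving a threshold by $t$ gives Kullback--Leibler divergence $n\theta^2t/2$.

\begin{thm}\label{limit}
Take $n_1=\lfloor n/\log n\rfloor$, $G=\lceil\log n\rceil$, $K\asymp\log\log n$ and $b=\min(\bar b_n,1/\log n)$. Let $0<\alpha<\alpha^*$ and $s\ge1$. Along every sequence of laws in $\cP_s(n^{-\alpha})$ that satisfies Assumption 4, $P(\hat s=s)\to1$ and, for each $j$,
\begin{equation}\label{law}
\frac{n^{1-2\alpha}(\hat\gamma_j-\gamma_j)}{\omega_j}\ \stackrel{d}{\longrightarrow}\ \arg\max_{v\in\mathbb R}\Big\{W(v)-\frac{|v|}2\Big\}.
\end{equation}
Here $W$ is a two-sided standard Brownian motion, $f_Q$ is the density of $Q$, and
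\[
\omega_j=\frac{\E\{c_j^*(X)^2e^2|Q=\gamma_j\}}{[\E\{c_j^*(X)^2|Q=\gamma_j\}]^2f_Q(\gamma_j)} .
\]
\end{thm}

This is the limit in Theorem 9 of CCC, including the drift that appears in their proof, and $\omega_j$ is their scale. The theorems combine into an equivalence.

\begin{cor}
Suppose that $\lambda\ge1/2$ or $\nu>\lambda$, and let $0<\alpha<1/2$. Each of the following holds if and only if $\alpha<\alpha^*$.

\noindent a) Some test of $\cP_0$ against $\cP_1(n^{-\alpha})$ is uniformly consistent.

\noindent b) Some estimator of $\gamma_1$ is uniformly consistent on $\cP_1(n^{-\alpha})$.

\noindent c) Some estimator satisfies (\ref{law}) along every sequence in $\cP_1(n^{-\alpha})$ that satisfies Assumption 4.
\end{cor}

Thus, for $\nu\ge1/2$, the whole range $0<\alpha<1/2$ of the linear theory is available exactly when $r+\eta\ge p/2$. In every dimension, $\alpha^*$ exceeds $\nu/(2\nu+1)$. The table gives the exponents for $r=\eta=\nu=2$; a dash means that the condition $r>3p/4$ of CCC fails.

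\begin{center}
\begin{tabular}{lccccc}\hline
$p$&1&2&8&16&40\\\hline
Bound (\ref{ccc}) of CCC&0.39&0.30&--&--&--\\
Exponent $r/(2r+p)$ for estimating $m$&0.40&0.33&0.17&0.10&0.05\\
Critical exponent $\alpha^*$&0.50&0.50&0.50&0.45&0.42\\\hline
\end{tabular}
\end{center}

\section{Conclusion}

When the threshold variable is excluded from the covariates and has a smooth conditional density, thresholds can be counted and located even if the jumps are far smaller than the error in estimating the regression functions. Under our assumptions this is possible down to the order $\rho_n$ and no further.

The positive results concern a new estimator. They use known smoothness constants, independent observations and sub-exponential errors, whereas CCC allow mixing data with fourth moments. For $\nu\le\lambda<1/2$, Theorems \ref{upper} and \ref{limit} still hold, but we do not claim that they are optimal.

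\section*{Appendix}

Unless stated otherwise, $C$ denotes a constant that depends only on $(p,r,\eta,\nu,L)$ and may change from line to line. We write $\bX$ for the covariates of the sample under consideration.

\subsection*{Proof of Theorem \ref{lower}}

We construct a mixture $\bar P_0$ of sample laws from $\cP_0$ and, for each $\gamma\in[1/4,3/4]$, a mixture $\bar P_\gamma$ of sample laws from $\cP_1(\theta)$ with threshold $\gamma$. Let $\bar P_A$ be the average of $\bar P_\gamma$ over $\gamma$ uniform on $A$. It suffices to prove the total variation bound
\begin{equation}\label{tv}
\mathrm{TV}(\bar P_A,\bar P_0)\le\epsilon\quad\text{for }A=[1/4,3/8]\text{ and }A=[5/8,3/4].
\end{equation}
Part a) is then immediate. For b), the two mixtures $\bar P_A$ are within $2\epsilon$ of each other, and an estimate with error below $1/8$ identifies $A$.

Throughout, $X$ is uniform and $f(q|x)=1+u(x,q)$. Given $(X,Q)$, $Y$ has density $(1+3y\mu)/2$ on $[-1,1]$, whose mean is
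\[
\mu(x,q)=m(x)+\theta H(q),\qquad H(q)=\one\{q\ge\gamma\}-(1-\gamma).
\]
The term $\theta H$ is omitted under the null. Relative to the uniform probability measure, $(Q,Y)$ has conditional density $(1+u)(1+3y\mu)$.

If $\lambda\ge1/2$, take $u=m=0$. Then $\chi^2(\bar P_\gamma,\bar P_0)\le(1+3\theta^2)^n-1$, and (\ref{tv}) follows for small $c$. From now on, $\lambda<\min(\nu,1/2)$.

\medskip\noindent\emph{Expansion of the step.}
Let $b=2^{-J}$ be the largest power of $1/2$ not exceeding $\bar b_n$, and put $b_j=2^jb$. In this proof $j$ indexes levels. For $0\le j\le J$, let $\mathcal D_j$ be the partition of $[0,1)$ into dyadic intervals of length $b_j$. Fix a smooth nondecreasing function $S$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $I=[a,a+|I|)$ put $S_I(q)=S((q-a)/|I|)$.

If $I$ has dyadic parent $I'$, let $\psi_I$ be $S_I-S_{I'}$ minus its integral over $[0,1]$. For $I=[0,1)$, let $\psi_I$ be $S_I$ minus its integral. Since $S_I-S_{I'}$ vanishes off $I'$, we have
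\begin{equation}\label{psi}
\int|\psi_I|\le4b_j\ \ (I\in\mathcal D_j),\qquad
\sum_{I\in\mathcal D_j}|\psi_I^{(k)}(q)|\le Cb_j^{-k}\ \ (0\le k\le d+1).
\end{equation}
Let $I_j(\gamma)\in\mathcal D_j$ contain $\gamma$, and put $\psi_j=\psi_{I_j(\gamma)}$ and $R=H-\sum_{j=0}^J\psi_j$. The sum telescopes, so $R$ is $\one\{q\ge\gamma\}-S_{I_0(\gamma)}$ minus its integral. Therefore
\begin{equation}\label{loc}
|R(q)|\le\one\{|q-\gamma|\le b_0\}+b_0,\qquad|\psi_j(q)|\le\one\{|q-\gamma|\le2b_j\}+2b_j .
\end{equation}

\medskip\noindent\emph{The priors.}
Since $\nu>\lambda$, we can fix $\kappa>1$ and $\iota>0$ with $\kappa\lambda+2\iota\le\nu$. For small constants $c_0,c_1\in(0,1)$, set
\[
h_0=(c_0/n)^{1/p},\qquad h_j=2^{-\kappa j/p}h_0,\qquad\beta_j=c_12^{-\iota j}h_j^r,\qquad a_j=\theta/\beta_j .
\]
By (\ref{bal}), $\theta\le c_1^2b^\nu h_0^{r+\eta}$ once $c$ is small in terms of $c_0$ and $c_1$. Hence
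\begin{equation}\label{amp}
a_j\le c_12^{(\iota+\kappa\lambda-\nu)j}b_j^\nu h_j^\eta\le c_12^{-\iota j}b_j^\nu h_j^\eta .
\end{equation}
Fix a smooth $\varphi\ge0$ supported in $(-1,1)^p$ with $\sum_{k\in\mathbb Z^p}\varphi(x-k)^2=1$, and put $\varphi_{jk}(x)=\varphi(x/h_j-k)$. Let $u=\sum_{j=0}^Ju_j$ and $m=\sum_{j=0}^Jm_j$, where
\[
u_j(x,q)=a_j\sum_k\sum_{I\in\mathcal D_j}\xi_{jkI}\,\varphi_{jk}(x)\psi_I(q),\qquad
m_j(x)=-\beta_j\sum_k\zeta_{jk}\,\varphi_{jk}(x).
\]
The $\xi_{jkI}$ are independent uniform signs. For $\bar P_0$, the $\zeta_{jk}$ are further independent uniform signs. For $\bar P_\gamma$, we set $\zeta_{jk}=\xi_{jkI_j(\gamma)}$. Write $\E_0$ and $\E_\gamma$ for expectation over the signs. Each of $u$ and $m$ has the same marginal law under all these priors, while
\begin{equation}\label{cancel}
\E_0\,u_j(x,q)m_j(x)=0,\qquad\E_\gamma\,u_j(x,q)m_j(x)=-\theta\psi_j(q).
\end{equation}

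We check that the laws belong to the stated classes. For $a\in\{0,r,\eta\}$, bounded overlap gives $\|\sum_kt_k\varphi_{jk}\|_a\le Ch_j^{-a}\max_k|t_k|$. Thus $\|m_j\|_r\le Cc_12^{-\iota j}$. By (\ref{psi}) and (\ref{amp}), the norms and the H\"older constant in Assumption 2, computed for $u_j$, are at most $Ca_jb_j^{-\nu}h_j^{-\eta}\le Cc_12^{-\iota j}$. Also $\int u\,dq=0$ and $|e|\le2$. So Assumptions 1--3 hold for every choice of signs if $c_1$ is small and $n$ is large. We may also arrange that $\sum_j\sup|u_j|\le1/2$ and $\theta+\sum_j\sup|m_j|\le1/6$. The conditional density then lies in $[1/4,9/4]$, even if some levels are omitted.

\medskip\noindent\emph{Clusters.}
Condition on $\bX$, and join $i\ne i'$ when $|X_i-X_{i'}|_\infty<2h_0$. Different components of this graph involve disjoint sets of pairs $(j,k)$. Hence the conditional densities of $\bar P_0$ and $\bar P_\gamma$ factor over components. For a component $\cC$, call the factors $p_0$ and $p_\gamma$, and put
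\[
\chi_\cC(\gamma,\gamma')=\int\frac{(p_\gamma-p_0)(p_{\gamma'}-p_0)}{p_0}.
\]
The \emph{depth} of $\cC$ is the number $\ell\in\{0,\dots,J+1\}$ of levels $j$ for which two of its points are at distance less than $2h_j$. At levels $j\ge\ell$, no two points of $\cC$ share a bump. Let $\nu_0=\min(1/2,2\nu)$.

\begin{lemma}\label{comp}
There is a $C_*\ge1$, not depending on $c_0$, such that every component of size $N$ and depth $\ell$ satisfies
\[
|\chi_\cC(\gamma,\gamma')|\le C_*^N\,\theta^2b_\ell\,\big[\one\{|\gamma-\gamma'|\le4b_\ell\}+b_\ell^{\nu_0}\big].
\]
\end{lemma}

\begin{proof}
Fix $(q_i,y_i)$ for $i\in\cC$. Write $u_i^<=\sum_{j<\ell}u_j(X_i,q_i)$ and $m_i^<=\sum_{j<\ell}m_j(X_i)$. The signs at levels $j\ge\ell$ can be integrated out separately for each observation. By (\ref{cancel}), $p_0=\E_0\prod_iA_i$ and $p_\gamma=\E_\gamma\prod_iA_i'$, where
\[
A_i=(1+u_i^<)(1+3y_im_i^<),\qquad
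A_i'=A_i+3y_i\theta\Big\{R(q_i)+\sum_{j<\ell}\psi_j(q_i)+u_i^<H(q_i)\Big\}.
\]
Both lie in $[1/4,9/4]$, since they are averages of conditional densities. Telescoping gives
\begin{equation}\label{tele}
p_\gamma-p_0=(\E_\gamma-\E_0)\prod_iA_i+\sum_i\E_\gamma\{(A_i'-A_i)\Pi_i\},\qquad\Pi_i=\prod_{i'<i}A_{i'}'\prod_{i'>i}A_{i'} .
\end{equation}

For a function $F$ of independent signs, let $D_\sigma F$ be the largest absolute change caused by flipping the sign $\sigma$. Reveal the signs one at a time. The martingale differences of $F$ are bounded by the $D_\sigma F$, so
\begin{equation}\label{cov}
|\mathrm{Cov}(F_1,F_2)|\le\sum_\sigma D_\sigma F_1\,D_\sigma F_2 .
\end{equation}
We apply this under $\E_\gamma$, where everything is a function of the $\xi$'s. Powers of $N$ are absorbed into $C^N$.

The first term of (\ref{tele}) is the covariance of $\prod_i(1+u_i^<)$ and $\prod_i(1+3y_im_i^<)$. Only the signs $\xi_{jkI_j(\gamma)}$ with $j<\ell$ affect the second product. Flipping one changes the first product by at most $C^Na_j\sum_i\varphi_{jk}(X_i)|\psi_j(q_i)|$ and the second by at most $C^N\beta_j$. Since $a_j\beta_j=\theta$ and $\sum_k\varphi_{jk}\le2^p$, this term is at most $C^N\theta\sum_i\sum_{j<\ell}|\psi_j(q_i)|$ in absolute value.

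In the other terms, the only random part of $A_i'-A_i$ is $u_i^<$, which has mean zero. Flipping $\xi_{jkI}$ changes $u_i^<$ by at most $2a_j\varphi_{jk}(X_i)|\psi_I(q_i)|$. It changes $\Pi_i$ by at most
\[
C^N\Big[a_j\sum_{i'\ne i}|\psi_I(q_{i'})|+\beta_j\one\{I=I_j(\gamma)\}\Big].
\]
With $\Gamma_j(q,q')=\sum_{I\in\mathcal D_j}|\psi_I(q)\psi_I(q')|$, inequality (\ref{cov}) gives
\[
|\E_\gamma u_i^<\Pi_i|\le C^N\sum_{j<\ell}\Big[a_j^2\sum_{i'\ne i}\Gamma_j(q_i,q_{i'})+\theta|\psi_j(q_i)|\Big].
\]
Combining these bounds with (\ref{loc}) and $a_j\le b_j^\nu$, we obtain
\[
|p_\gamma-p_0|\le C^N\theta\Big\{\sum_iV_\gamma(q_i)+U\Big\},
\]
where
\[
V_\gamma(q)=\sum_{j=0}^\ell\one\{|q-\gamma|\le2b_j\},\qquad U=b_\ell+\sum_{j<\ell}b_j^{2\nu}\sum_{i\ne i'}\Gamma_j(q_i,q_{i'}).
\]
Geometric summation gives $\int V_\gamma\le Cb_\ell$ and $\int V_\gamma^2\le Cb_\ell$. By (\ref{psi}), $\Gamma_j\le C$ and $\iint\Gamma_j\le16b_j$. Hence $(\int U^2)^{1/2}\le CN^2b_\ell^{1/2+\nu_0}$.

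Now multiply the bounds for $\gamma$ and $\gamma'$, use $p_0\ge4^{-N}$, and integrate. The product $V_\gamma(q_i)V_{\gamma'}(q_i)$ vanishes if $|\gamma-\gamma'|>4b_\ell$, and otherwise has integral at most $Cb_\ell$. For $i\ne i'$, the integral of $V_\gamma(q_i)V_{\gamma'}(q_{i'})$ is at most $Cb_\ell^2$. By the Cauchy--Schwarz inequality and $b_\ell\le2$, the terms that contain $U$ contribute at most $C^Nb_\ell^{1+\nu_0}$.
\end{proof}

\begin{lemma}\label{geom}
If $c_0$ is small enough, then for every $\ell$,
\[
\E\sum_{\cC\text{ of depth }\ell}C_*^{|\cC|}\le Cn2^{-\kappa\ell}.
\]
\end{lemma}

\begin{proof}
Components of depth 0 are single points. A component of size $N$ and depth $\ell\ge1$ has a spanning tree with one edge shorter than $2h_{\ell-1}$. By Cayley's formula, there are at most $\binom nNN^{N-1}\le(3n)^N$ choices of the vertices, the tree and that edge. Each occurs with probability at most $(4h_0)^{p(N-1)}2^{-\kappa(\ell-1)}$. The expectation is therefore at most
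\[
3C_*n\,2^{-\kappa(\ell-1)}\sum_{N\ge2}(3\cdot4^pC_*c_0)^{N-1}.
\]
Choose $c_0$ with $3\cdot4^pC_*c_0\le1/2$.
\end{proof}

\noindent\emph{The second moment.}
Define
\[
\Lambda_\ell=\theta^2b_\ell\sum_{\cC\text{ of depth }\ell}C_*^{|\cC|},\qquad\Lambda=\sum_\ell\Lambda_\ell,\qquad
\Lambda'=\sum_\ell\Lambda_\ell\big[b_\ell^{\nu_0}+\one\{b_\ell>\sqrt b\}\big].
\]
By (\ref{bal}), $n\theta^2b\le c^2\log n$. Lemma \ref{geom} thus gives $\E\Lambda_\ell\le Cc^22^{-(\kappa-1)\ell}\log n$, so
\[
\E\Lambda\le Cc^2\log n,\qquad\E\Lambda'\le Cc^2\big(b^{\nu_0/2}+b^{(\kappa-1)/2}\big)\log n .
\]
Since $\lambda<1/2$, we have $\log(1/b)\asymp\log n$. Hence $\Lambda'\to0$ in probability. If $c$ is small, then also $\Lambda\le\frac14\log(1/b)$ with probability at least $1-\epsilon/2$.

By Lemma \ref{comp}, $\sum_\cC|\chi_\cC(\gamma,\gamma')|\le\Lambda'+\Lambda\one\{|\gamma-\gamma'|\le4\sqrt b\}$. Let $\gamma$ and $\gamma'$ be independent and uniform on $A$. Given $\bX$,
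\[
1+\chi^2(\bar P_A,\bar P_0\,|\,\bX)=\E_{\gamma,\gamma'}\prod_\cC\{1+\chi_\cC(\gamma,\gamma')\}
\le\exp(\Lambda')\big\{1+64\sqrt b\,\exp(\Lambda)\big\}.
\]
Outside an event of probability $\epsilon/2+o(1)$, the right side tends to 1, uniformly in $\theta\le c\rho_n$. The law of $\bX$ is the same under both mixtures, so (\ref{tv}) follows.\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{upper}}

We first treat arbitrary tuning parameters; the constants $C$ do not depend on them. Under $\cP_0$, read $\theta=0$. Call $g$ a \emph{weight} if it is nonrandom, constant on blocks and bounded by $3L$. Let $\mu(x,q)=\E(Y|X=x,Q=q)$ and $\bar\mu(x)=\E(Y|X=x)$. We identify a function of $x$ with the vector of its values in the sample, and write $|\cdot|_2$ for the Euclidean norm.

In either sample $\hat e=MY$, where $M$ is an orthogonal projection that depends only on $\bX$. It is block diagonal over the groups, so it commutes with $\mathrm{diag}(g)$. There are at most $n'/G+h^{-p}\le2n'/G$ groups. Together with Taylor's theorem on each cell, this gives
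\begin{equation}\label{proj}
\mathrm{tr}(\mathrm{Id}-M)\le Cn'/G,\qquad|Mw|_2\le C\sqrt{n'}\,h^a\|w\|_a\quad(a=r,\eta).
\end{equation}
Since $|\bar\mu-m|\le C\theta$, we also have $|M\bar\mu|_2\le C\sqrt{n'}(h^r+\theta)$. Define
\[
J_j(g)=\frac1{n'}\sum_ig(X_i)M_{ii}\delta_j(X_i)f(\gamma_j|X_i),\qquad\bar J_j(g)=\E\{g(X)\delta_j(X)f(\gamma_j|X)\}.
\]
By (\ref{proj}) and $0\le M_{ii}\le1$,
\begin{equation}\label{jump}
\E|J_j(g)-\bar J_j(g)|\le C\theta(1/G+n_1^{-1/2}).
\end{equation}

\begin{lemma}\label{mean}
For a weight $g$, the measure $\E(Z_g|\bX)$ has a density $z_g$. Let $I=[t-2b,t+2b]\subset[0,1]$, which contains at most one threshold $\gamma_j$. There is a polynomial $\pi$ of degree at most $d$ with
\[
\sup_{q\in I}\big|z_g(q)-\pi(q)-J_j(g)\one\{q\ge\gamma_j\}\big|\le C(h^{r+\eta}b^\nu+\theta b^{\nu\wedge1}).
\]
The jump term is omitted if $I$ contains no threshold.
\end{lemma}

\begin{proof}
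Separating the diagonal of $M$ and using independence gives
\[
n'z_g(q)=(M\bar\mu)^\top\mathrm{diag}(g)\,Mf(q|\cdot)+\sum_ig(X_i)M_{ii}\{\mu(X_i,q)-\bar\mu(X_i)\}f(q|X_i).
\]
By Assumption 2-2 and (\ref{proj}), the vector $Mf(q|\cdot)$ differs on $I$ from its Taylor polynomial at $t$ by at most $C\sqrt{n'}h^\eta b^\nu$ in norm. So the first term is a polynomial up to an error $Cn'(h^r+\theta)h^\eta b^\nu$.

In the second term, $\mu(x,q)-\bar\mu(x)=\sum_k\delta_k(x)[\one\{q\ge\gamma_k\}-P(Q\ge\gamma_k|X=x)]$. Replace $f(q|X_i)$ by $f(\gamma_j|X_i)$, or by $f(t|X_i)$ if $I$ contains no threshold. The error is at most $Cn'\theta b^{\nu\wedge1}$, and what remains is a constant plus $n'J_j(g)\one\{q\ge\gamma_j\}$.
\end{proof}

\begin{lemma}\label{noise}
Let $g$ be a weight.

\noindent a) Let $g^\circ$ be bounded and nonrandom, and let $Z^\circ(A)=n'^{-1}\sum_ig^\circ(X_i)e_i\one\{Q_i\in A\}$. For every interval $I\subset[0,1]$, with the supremum taken over its subintervals,
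\[
\E\sup_{A\subset I}\Big|Z_g(A)-\int_Az_g-Z^\circ(A)\Big|^2\le\frac{C|I|}{n'}\Big[\E\{g(X)-g^\circ(X)\}^2+h^{2r}+\theta^2+\frac1G+|I|\Big].
\]
In particular, $\cN_g(I)=\sup_{A\subset I}|Z_g(A)-\int_Az_g|$ satisfies $\E\,\cN_g(I)^2\le C|I|/n'$.

\noindent b) For each $t$ and $x>0$, with probability at least $1-2\exp(-x)$,
\[
|T_g(t,b)-\E\{T_g(t,b)|\bX\}|\le CG^2\Big(\sqrt{\frac x{n'b}}+\frac x{n'b}\Big).
\]
\end{lemma}

\begin{proof}
a) For independent pairs $(U_i,Q_i)$,
\begin{equation}\label{doob}
\E\sup_{A\subset I}\Big|\sum_i\big\{U_i\one_A(Q_i)-\E U_i\one_A(Q_i)\big\}\Big|^2\le C\sum_i\E U_i^2\one_I(Q_i).
\end{equation}
To see this, symmetrize, order the $Q_i$, and apply Doob's inequality to the random signs.

Condition on $\bX$, and put $\varepsilon_i=Y_i-\bar\mu(X_i)$. Multiplied by $n'$, the quantity to be bounded is the centered sum in (\ref{doob}) with
\[
U_i=g(X_i)\{(M\bar\mu)_i+M_{ii}\varepsilon_i\}-g^\circ(X_i)e_i,
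\]
plus the off-diagonal sum $\sum_{i\ne k}g(X_i)M_{ik}\varepsilon_k\one_A(Q_i)$. Since $|\varepsilon_i-e_i|\le C\theta$, the first part obeys the stated bound by (\ref{proj}) and (\ref{doob}), after averaging over $\bX$.

For the second part, let $\mathcal S$ be a uniformly random set of indices. The sum equals four times the average over $\mathcal S$ of
\[
\sum_{i\in\mathcal S}w_i\one_A(Q_i),\qquad w_i=g(X_i)\sum_{k\notin\mathcal S}M_{ik}\varepsilon_k .
\]
By Jensen's inequality we may fix $\mathcal S$. Center this sum given the $w_i$ and apply (\ref{doob}). The resulting bound has expectation at most
\[
C|I|\sum_{i\ne k}M_{ik}^2\le C|I|\,\mathrm{tr}(\mathrm{Id}-M)\le C|I|n'/G .
\]
The centering term is $\int_A\sum_{i\in\mathcal S}w_if(q|X_i)\,dq$. Its integrand has second moment at most $Cn'$, because $M$ is a contraction and the $\varepsilon_k$ are independent and centered. Its supremum over $A$ thus has second moment at most $Cn'|I|^2$. The bound on $\cN_g$ is the case $g^\circ=0$.

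b) We have $T_g(t,b)=b^{-1}\int w((q-t)/b)\,dZ_g(q)$ for a fixed bounded function $w$ supported in $[-2,2]$. Given $\bX$, $n'T_g$ is therefore a sum of at most $2n'/G$ independent terms $V$, one for each group. Each satisfies $|V|\le CGb^{-1}\sum_k|Y_k|$, the sum running over its group. It vanishes unless some $Q_i$ in the group lies within $2b$ of $t$, which has probability at most $CGb$. Assumption 1 now gives
\[
\sum\E(|V|^k|\bX)\le k!\,(CG^2/b)^k\,n'b\qquad(k\ge2).
\]
Bernstein's inequality completes the proof.
\end{proof}

\begin{lemma}\label{master}
The constants $C_0$, $k_0$ and $K_0$ can be chosen so that the following hold for $K\ge K_0$. Under $\cP_0$, $P(\hat s\ne0)\le4Kb$. Under $\cP_s(\theta)$, for every $v>0$,
\[
P\Big(\hat s\ne s\ \text{ or }\ \max_j|\hat\gamma_j-\gamma_j|>\frac v{n\theta^2}\Big)\le C\Big(K^3\epsilon_n+\frac1v\Big),\qquad
\epsilon_n=\frac\tau\theta+b^{\nu\wedge1}+\frac1G .
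\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Apply Lemmas \ref{mean} and \ref{noise}b with bandwidth $b/2$ and $x=2\log(1/b)$. There are at most $2/b$ grid points. If $C_0\ge1$ is large, then with probability at least $1-4Kb$, for all grid points and blocks,
\[
|T_{\one_B}(t,b/2)-\varrho_tJ_j(\one_B)|\le\tau+C\theta b^{\nu\wedge1}.
\]
Here $\gamma_j$ is the threshold nearest to $t$, and $\varrho_t$ is the value of the statistic at a unit step located at $\gamma_j$. Thus $\varrho_t=1$ if $|t-\gamma_j|\le b/2$, $\varrho_t=0$ if $|t-\gamma_j|>b$, and always $|\varrho_t|\le C$. Under $\cP_0$ the term $\varrho_tJ_j$ is absent, which proves the first claim.

We have $\sum_B|J_j(\one_B)|\le L^2\theta$ and $\E\{|c_j^*(X)|f(\gamma_j|X)\}\ge L^{-2}$. The oscillation of $c_j^*$ on a block is at most $CK^{-(r\wedge1)/p}$. So $\sum_B|\bar J_j(\one_B)|\ge k_1\theta$, with $k_1=1/(2L^2)$, if $K_0$ is large. Put
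\[
\mathcal E=K(\tau+C\theta b^{\nu\wedge1})+\sum_{j,B}|J_j(\one_B)-\bar J_j(\one_B)| .
\]
On the event above, $F(t)\le C_1\theta+\mathcal E$ for a constant $C_1\ge1$. Moreover, $F(t)\le\mathcal E$ if $t$ is farther than $b$ from every threshold, and $F(t)\ge k_1\theta-\mathcal E$ if $t$ is within $b/2$ of one.

Take $k_0=k_1/(4C_1)$. By (\ref{jump}) and Markov's inequality, $\mathcal E\le k_0k_1\theta/4$ except with probability $CK\epsilon_n$. In that case $k_1\theta/2\le F^*\le2C_1\theta$ and $F^*>K\tau$. The marking level $k_0F^*$ then lies in $[k_0k_1\theta/2,\,k_1\theta/2]$. Every threshold has a marked point within $b/2$, and every marked point is within $b$ of a threshold. Thresholds are at least $8b$ apart, so $\hat s=s$ and $|t_j-\gamma_j|\le b$ for all $j$.

\emph{Step 2.} Fix $j$ and write $\gamma=\gamma_j$. Let $g$ be a weight, let $|t-\gamma|\le b$, and let $\pi$ be as in Lemma \ref{mean}. The one-sided fits reproduce polynomials. At any point of $[t-2b,t+2b]$, each fit is the integral against $Z_g$ of a kernel whose supremum and variation are at most $C/b$. Lemma \ref{mean} and integration by parts show that $|\pi_g^--\pi|$ and $|\pi_g^+-\pi-J_j(g)|$ are bounded on that interval by
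\begin{equation}\label{fit}
\mathcal E_g=C\big\{h^{r+\eta}b^\nu+\theta b^{\nu\wedge1}+\cN_g([t-2b,t+2b])/b\big\},\qquad\text{and}\quad\E\mathcal E_g\le C\theta\epsilon_n .
\end{equation}

Put $f_B=\E\{\one_B(X)f(\gamma|X)\}$. Then $\bar J_j(\one_B)=\theta\bar c_Bf_B$, where $\bar c_B$ is a weighted average of $c_j^*$ on $B$. Let $\Delta$ be the maximum of
\[
|T_{\one_B}(t,b)/\theta-\bar c_Bf_B|+|\hat f_B(t)-f_B|
\]
over all blocks and the at most five grid points $t$ within $b$ of $\gamma$. We have $\E|\hat f_B(t)-f_B|\le C\{(n_1b)^{-1/2}+b^{\nu\wedge1}\}$. With (\ref{jump}) and (\ref{fit}), this gives $\E\Delta\le CK\epsilon_n$.

Step 3 of the procedure is unchanged if $\hat g_j$ is replaced by $g=\hat g_j/\theta$. Suppose that $K^2\Delta\le1/2$. On $B$, $g$ then differs from $\bar c_Bf_B/(f_B+K^{-2})$ by at most $2(1+L)K^2\Delta$. In particular $|g|\le3L$. Since $P(X\in B)\le Lf_B$, we also have
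\[
\sum_BP(X\in B)\Big(\frac{K^{-2}}{f_B+K^{-2}}\Big)^2\le\frac LK .
\]
It follows that
\begin{equation}\label{shape}
\|g-c_j^*\|_{L^2(P_X)}\le C\big(K^2\Delta+K^{-1/2}+K^{-(r\wedge1)/p}\big).
\end{equation}
Now $\bar J_j(c_j^*)\ge\theta/L$. If $K_0$ is large, then except with probability $CK^3\epsilon_n$ we have both $|g|\le3L$ and $\bar J_j(g)\ge\theta/(2L)$.

\emph{Step 3.} Condition on a pilot sample with the properties found in Steps 1 and 2. Then $t_j$ is fixed and $g$ is a weight for the main sample. For a measure $Z$, let $Z[\gamma,q]$ mean $Z([\gamma,q))$ if $q\ge\gamma$, and $-Z([q,\gamma))$ otherwise. Lemma \ref{mean} and (\ref{fit}) give, on the search interval,
\begin{equation}\label{exp}
\Psi(q)-\Psi(\gamma)=\big\{\tfrac12J_j(g)+O(\mathcal E_g)\big\}|q-\gamma|+Z_g[\gamma,q]-\int_\gamma^qz_g .
\end{equation}
By (\ref{jump}) and (\ref{fit}), the factor in braces is at least $\theta/(16L)$ except with probability $C\epsilon_n$.

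Put $x_k=2^kv/(n\theta^2)$. On the last event, $x_k<|\hat\gamma_j-\gamma|\le x_{k+1}$ implies
\[
\cN_g\big([\gamma-x_{k+1},\gamma+x_{k+1}]\cap[0,1]\big)\ge\theta x_k/(16L).
\]
By Lemma \ref{noise}a and $n'\ge n/2$, this has probability at most $C2^{-k}/v$. Sum over $k\ge0$ and over $j\le s\le L$.
\end{proof}

To finish the proof of Theorem \ref{upper}, take $K=K_0$. Choose $G$ and $v$ large and $b_*$ small in terms of $\epsilon$. We have $h^p\le2^pG/n_1$. If $\lambda<1/2$, then eventually $b=\bar b_n$, and $\tau=O(\rho_n)$ by (\ref{bal}). If $\lambda\ge1/2$, then eventually $b=b_*$, and $\tau=O(n^{-1/2})$. In both cases $\tau/\theta$ is as small as needed once $\theta/\rho_n$ is large, and Lemma \ref{master} applies.\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{limit}}

Here $\theta=n^{-\alpha}$ and $\tau\le n^{-\alpha^*}(\log n)^C$. Hence $K^3\epsilon_n\to0$ and $n\theta^2b\to\infty$. Lemma \ref{master} gives $P(\hat s=s)\to1$ and $n\theta^2(\hat\gamma_j-\gamma_j)=O_p(1)$. Fix $j$, write $\gamma=\gamma_j$, and put
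\[
D_n=\E\{c_j^*(X)^2f(\gamma|X)\},\qquad V_n=\E\{c_j^*(X)^2\sigma_n^2(X,\gamma)f(\gamma|X)\}.
\]
Then $\omega_j=V_n/D_n^2$. Both sequences are bounded away from zero and infinity. Arguing along subsequences, we may assume that $D_n\to D$ and $V_n\to V$.

By (\ref{shape}), $g=\hat g_j/\theta$ satisfies $\|g-c_j^*\|_{L^2(P_X)}=o_p(1)$. By (\ref{jump}) and (\ref{fit}), $J_j(g)/\theta\to D$ and $\mathcal E_g/\theta\to0$ in probability. Put $q_v=\gamma+v/(n\theta^2)$. Given the pilot sample, apply Lemma \ref{noise}a with $g^\circ=c_j^*$ and $|I|=O(1/(n\theta^2))$. Then (\ref{exp}) becomes
\[
n\theta\{\Psi(q_v)-\Psi(\gamma)\}=\tfrac12D|v|+n\theta Z^\circ[\gamma,q_v]+o_p(1),
\]
uniformly for $v$ in compact sets.

The process $n\theta Z^\circ[\gamma,q_v]$ is a sum of independent centered processes, each monotone in $v$. Since $n'/n\to1$, Assumptions 2 and 4 show that its covariance converges to that of $\sqrt VW$. Its increments have variance at most $C|v-v'|$. On a compact set, the second moments of the envelopes have a bounded sum. Their fourth moments sum to $O(\theta^2)$, which gives the Lindeberg condition. These are the conditions of the functional central limit theorem for triangular arrays (Pollard, 1990, Theorem 10.6), monotone processes being manageable.

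The rescaled criterion therefore converges weakly, uniformly on compact sets, to $D|v|/2+\sqrt VW(v)$. The limit is continuous, so the same holds with $\min\{\Psi(q),\Psi(q+)\}$ in place of $\Psi(q)$. Almost surely the limit tends to infinity with $|v|$ and has a unique minimizer. The rescaled estimators are tight, so they converge in law to that minimizer (Kim and Pollard, 1990, Theorem 2.7). By Brownian scaling and symmetry, it is distributed as $(V/D^2)\arg\max_v\{W(v)-|v|/2\}$.\hfill$\blacksquare$

\subsection*{Proof of Corollary 1}

If $\alpha<\alpha^*$, use the tuning of Theorem \ref{limit}. Lemma \ref{master} gives a) and b), and Theorem \ref{limit} gives c).

If $\alpha^*\le\alpha<1/2$, then $\lambda<1/2$ and $n^{-\alpha}=o(\rho_n)$. Theorem \ref{lower} rules out a) and b). The laws in its proof have conditional variance $1/3-\mu^2\ge1/4$, which varies by at most $\theta$ in $q$. Every sequence of them therefore satisfies Assumption 4. Statement c) would imply consistency along all such sequences, contradicting the proof of Theorem \ref{lower}b.\hfill$\blacksquare$

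\section*{References}
\begin{list}{}{\leftmargin8mm\itemindent-8mm\itemsep0mm}
\item Angrist, J.D., Rokkanen, M., 2015. Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff, Journal of the American Statistical Association 110, 1331--1344.
\item Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.
\item Calonico, S., Cattaneo, M.D., Farrell, M.H., Titiunik, R., 2019. Regression discontinuity designs using covariates, Review of Economics and Statistics 101, 442--451.
\item Chiou, Y.-Y., Chen, M.-Y., Chen, J.-E., 2018. Nonparametric regression with multiple thresholds: Estimation and inference, Journal of Econometrics 206, 472--514. Numbering follows arXiv:1705.09418.
\item Donald, S.G., Newey, W.K., 1994. Series estimation of semilinear models, Journal of Multivariate Analysis 50, 30--40.
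\item Eckles, D., Ignatiadis, N., Wager, S., Wu, H., 2020. Noise-induced randomization in regression discontinuity designs, arXiv:2004.09458.
\item Hansen, B.E., 2000. Sample splitting and threshold estimation, Econometrica 68, 575--603.
\item Henderson, D.J., Parmeter, C.F., Su, L., 2014. Nonparametric threshold regression: Estimation and inference, Working Paper, University of Miami.
\item Hou, Y., Li, Z., 2026. Minimax rates for pointwise CATE estimation: The role of design smoothness, arXiv:2610.18623.
\item Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models, New York: Springer.
\item Kim, J., Pollard, D., 1990. Cube root asymptotics, Annals of Statistics 18, 191--219.
\item M\"uller, H.-G., 1992. Change-points in nonparametric regression analysis, Annals of Statistics 20, 737--761.
\item M\"uller, H.-G., Song, K.-S., 1997. Two-stage change-point estimators in smooth regression models, Statistics and Probability Letters 34, 323--335.
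\item Pollard, D., 1990. Empirical Processes: Theory and Applications, Hayward: Institute of Mathematical Statistics.
\item Porter, J., 2003. Estimation in the regression discontinuity model, Working Paper.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates, Electronic Journal of Statistics 3, 1305--1321.
\item Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design, Annals of Statistics 48, 3589--3618.
\item Spokoiny, V.G., 1998. Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice, Annals of Statistics 26, 1356--1378.
\item Yatchew, A., 1997. An elementary estimator of the partial linear model, Economics Letters 57, 135--143.
\end{list}

\end{document}
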